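# Tight Bounds on the Number of Tasks for Metalearning with Few Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Metalearning is the problem of finding a representation that serves a new classification task, given data from related tasks. It is known that $k+2$ examples per task suffice to learn a $k$-dimensional linear representation for halfspaces. The best known bound on the number of tasks is then of order $\varepsilon^{-(k+2)}$, up to logarithms, and it has no matching lower bound. We determine the trade-off between the number of tasks and the number $n$ of examples per task in the realizable setting. For linear heads with $c$ classes on linear features of $\mathbb R^d$, with $c$ and $k\ge2$ fixed and $n>(c-1)(k+1)$, the number of tasks needed is
$$\widetilde\Theta\Big(d\,\max\big\{(n\varepsilon)^{-(c-1)(k+1)},\ \varepsilon^{-1}\big\}\Big).$$
For halfspaces the optimal exponent is therefore $k+1$, and we show that exponentially many tasks in $k$ are needed when $n$ is below a constant multiple of $k/\varepsilon$. For general heads and finite representation classes, we find the worst-case minimax error up to constant factors. Its exponent is a Helly-type number of the heads.

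## 1. Introduction

Pretraining, multitask learning and metalearning all use data from many prediction problems to make each of them easier. In *metalearning*, the learner sees a labeled data set from each of several tasks and outputs a representation. The representation is good if a simple classifier on top of it, called a *head*, can solve a new task.

Often the tasks are numerous and each data set is tiny. For example, each user of a photo service may label only a few pictures, which is far too few to measure how well a representation works for that user. It is then important to know how many more users are needed to make up for fewer labels per user. We answer this question without assumptions on the input distributions.

### 1.1 Formal Problem Statement

Let $\mathcal X$ be the input space, $\mathcal Z$ the feature space, and $\mathcal Y=\{0,\dots,c-1\}$ the label space, with $c\ge2$. Let $\mathcal H$ be a class of representations $h:\mathcal X\to\mathcal Z$ and $\mathcal F$ a class of heads $f:\mathcal Z\to\mathcal Y$. A *task* is a distribution $P$ on $\mathcal X\times\mathcal Y$. The error of $h$ under a distribution $Q$ on tasks is
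$$\mathcal E(h,Q)=\mathbb E_{P\sim Q}\ \inf_{f\in\mathcal F}P\big(f(h(X))\ne Y\big).$$
We say that $h$ *realizes* $Q$ if, for $Q$-almost every task, some $f\circ h$ has zero error.

The learner receives $n$ independent examples from each of $N$ tasks drawn independently from $Q$, and outputs $\hat h\in\mathcal H$. The minimax error is
$$R(N,n)=\inf_{\hat h}\ \sup_Q\ \mathbb E\,\mathcal E(\hat h,Q),$$
where $Q$ ranges over the distributions realized by some member of $\mathcal H$. We write $N(\varepsilon,n)$ for the least $N$ with $R(N,n)\le\varepsilon$.

**Remarks:** (1) This is the proper, realizable model of Aliakbarpour et al. (2024), with error measured in expectation. (2) Each task may have its own input distribution. (3) We make the usual measurability assumptions of VC theory.

### 1.2 Related Problems

Multitask learning asks for an accurate head for every training task, so each task needs enough data to fit one. Domain generalization (Blanchard et al., 2011) asks for predictions on a new task without any of its labels. Prior estimation (Yang et al., 2015) asks for the whole distribution of target classifiers, under an input distribution common to all tasks. For linear regression with well-conditioned covariates, a shared subspace can be learned from polynomially many small tasks (Tripuraneni et al., 2021; Thekumparampil et al., 2021). Our lower bounds show that distribution-free classification behaves differently.

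### 1.3 Prior Work on Metalearning

The bounds of Baxter (2000) and Maurer et al. (2016) contain a term that vanishes only as $n$ grows. Aliakbarpour et al. (2024) showed that a constant $n$ can suffice. They asked how many examples per task are needed, and how many tasks are needed for a given number of examples.

For halfspaces on linear representations $\mathbb R^d\to\mathbb R^k$, their answer to the first question is $k+2$. Towards the second, they proved
$$N(\varepsilon,k+2)\le dk^2\cdot O\big(\log(1/\varepsilon)/\varepsilon\big)^{k+2}.$$
For general heads, the exponent in their bound is the *non-realizability-certificate complexity* $w$, defined in Section 2. To our knowledge, it has been open whether these exponents are optimal, and whether the exponential dependence on $k$ is necessary.

### 1.4 Analysis of Random Infeasibility

The upper bounds depend on the probability that no head fits a sample from a single task. For halfspaces, this is the probability that a random convex hull contains the origin (Wagner and Welzl, 2001; Hayakawa et al., 2023). Similar estimates hold for random convex programs (Gärtner and Welzl, 2001; Calafiore, 2010). Our single-task estimate for linear heads is of this known kind. It uses the classical fact that one point in Carathéodory's theorem may be prescribed (see Bárány, 1982).

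For general heads, we adapt the voting arguments of Simon (2015) and Bousquet et al. (2020). Two of our lower bounds hide information in a parity, a device that Yang et al. (2015) used for prior estimation.

### 1.5 Summary of Contributions and Outline

Our contributions are:

1. The worst-case minimax error for general heads and finite representation classes, up to constant factors.
2. The number of tasks needed for multi-class linear heads on linear representations, up to logarithms when $c$ and $k$ are fixed.
3. A lower bound for halfspaces with absolute constants, which shows that the exponential dependence on $k$ is necessary.

The lower bounds apply to every proper learner. Section 2 describes the algorithm and Section 3 states the results. Complete proofs are in the appendix.

## 2. Realizability-Based Learning Algorithm

A finite set of labeled points in $\mathcal Z\times\mathcal Y$ is *realizable* if some head fits all of it. We analyze the rule of Aliakbarpour et al. (2024):

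> Output any $\hat h\in\mathcal H$ that maps each of the $N$ training sets to a realizable set.

Such a representation exists almost surely. Its error depends on two numbers attached to $\mathcal F$.

**Definition 1.** The *Helly number* $w$ is the least integer such that every non-realizable finite set has a non-realizable subset of size at most $w$.

The *anchored Helly number* $a$ is the least integer with the following property. For every labeled point $q$ and finite set $S$ such that $S\cup\{q\}$ is non-realizable, there is $S'\subseteq S$ with $|S'|\le a$ such that $S'\cup\{q\}$ is non-realizable.

Either number is infinite if no such integer exists.

The number $w$ is the certificate complexity mentioned above, also called the dual Helly number. The definitions give $w-1\le a\le w$.

In the *linear model*, $\mathcal H$ consists of all linear maps $B:\mathbb R^d\to\mathbb R^k$. A head predicts $\arg\max_y W_y(z)$ for affine functions $W_0,\dots,W_{c-1}$, with ties going to the smallest label. We normalize $W_0=0$, so that a head is a vector $\theta\in\mathbb R^D$, where
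$$D=(c-1)(k+1).$$
For $c=2$ the heads are halfspaces.

## 3. Minimax Error Analysis

We use the following assumptions.

**A I.** The error sets $E_f=\{(z,y):f(z)\ne y\}$, $f\in\mathcal F$, form a family of finite VC dimension $v$.

**A II.** The Helly number satisfies $w>c$.

**A III.** The model is linear, $d>k\ge1$, and either $c=2$ or $k\ge2$.

Assumption A II excludes degenerate cases such as constant heads, for which the representation is irrelevant. Below, $C$ denotes an absolute constant that may change between occurrences. Subscripts indicate dependence on parameters. Put
$$\psi_a(x)=\min\Big\{1,\ \frac{x^{1/a}}{n}+x\Big\}.$$

### 3.1 Main Results

**Theorem 1 (General heads).** *Suppose A I and A II hold. For $M\ge2$, let $R_M(N,n)$ be the supremum of $R(N,n)$ over all input spaces and all classes $\mathcal H$ with $|\mathcal H|\le M$.*

*(i) If $n\ge w$, then*
$$C_{v,w}^{-1}\ \psi_a\Big(\frac{\log M}{N}\Big)\ \le\ R_M(N,n)\ \le\ C_{v,w}\ \psi_a\Big(\frac{\log M}{N}\Big).$$

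*(ii) If $n<w\le\infty$, then $\inf_N R_2(N,n)>0$.*

**Theorem 2 (Multi-class linear model).** *Suppose A III holds, and let $\Lambda=dk\,(D\log(cn)+\log N)$. Then $a=D$, and for all $n\ge D+1$,*
$$C_{c,k}^{-1}\ \psi_D\Big(\frac{d-k}{N}\Big)\ \le\ R(N,n)\ \le\ C\Big[\frac Dn\Big(\frac\Lambda N\Big)^{1/D}+\frac\Lambda N\Big].$$
*If $n<D$, then $R(N,n)\ge C_{c,k}^{-1}$ for every $N$.*

**Theorem 3 (Halfspaces, absolute constants).** *Suppose A III holds with $c=2$. For all $n,N\ge1$,*
$$R(N,n)\ \ge\ \frac1C\,\min\Big\{1,\ \frac kn\Big(\frac{k(d-k)}N\Big)^{1/(k+1)}+\frac{k(d-k)}N\Big\}.$$

Solving for $N$ gives two corollaries. The tilde hides logarithms of $d$, $k$ and $1/\varepsilon$. No logarithm of $n$ remains, because the learner can discard all but $O(D/\varepsilon)$ examples of each task.

**Corollary 1.** *Under A III, fix $c$ and $k$. For all sufficiently small $\varepsilon$ and all $n\ge D+1$,*
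$$N(\varepsilon,n)=\widetilde\Theta\Big(d\,\max\big\{(n\varepsilon)^{-(c-1)(k+1)},\ \varepsilon^{-1}\big\}\Big).$$

**Corollary 2.** *For halfspaces with $d>k$, $n\ge k+2$ and $\varepsilon<1/C$,*
$$k(d-k)\max\Big\{\Big(\frac{k}{Cn\varepsilon}\Big)^{k+1},\frac1{C\varepsilon}\Big\}\ \le\ N(\varepsilon,n)\ \le\ \widetilde O(dk^2)\max\Big\{\Big(\frac{Ck}{n\varepsilon}\Big)^{k+1},\frac1\varepsilon\Big\}.$$

**Remark 1.** At $n=k+2$, Corollary 2 lowers the exponent of Aliakbarpour et al. (2024) from $k+2$ to $k+1$ and shows that $k+1$ is optimal. It also locates a threshold at $n=\Theta(k/\varepsilon)$. Polynomially many tasks suffice above this threshold, and exponentially many in $k$ are needed below it.

**Remark 2.** The Helly number $w$ does not determine the exponent. On the real line, halfspaces and indicators of intervals both have VC dimension $2$ and $w=3$. Halfspaces have $a=2$. Intervals have $a=3$, as the label pattern $1,0,1$ with a distant anchor labeled $0$ shows. For fixed $n\ge3$ and $M$, Theorem 1 gives task complexities of order $\varepsilon^{-2}$ and $\varepsilon^{-3}$, respectively.

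### 3.2 Sketch of Proof

The upper bounds treat the sampling of examples and the sampling of tasks separately. For a distribution $P$ on $\mathcal Z\times\mathcal Y$, write $\operatorname{opt}(P)=\inf_fP(E_f)$. The first lemma says that a large sample from a bad task is often non-realizable.

**Lemma 1.** *Suppose $v,w<\infty$. There is $\kappa\ge1$, depending only on $v$ and $w$, such that if $\operatorname{opt}(P)=\varepsilon>0$, then a sample of size at least $\kappa/\varepsilon$ is non-realizable with probability at least $1/2$. For linear heads one may take $\kappa=2(D+1)$.*

To pass to a small sample, we use its first point as the anchor. Only $a$ further points of a certificate then have to appear.

**Lemma 2.** *In the setting of Lemma 1, let $n\ge\max\{w,2\}$ and $a\ge1$. If a sample of size $n$ from $P$ is non-realizable with probability $p$, then*
$$\operatorname{opt}(P)\le\varphi(p):=2p+\frac{4e\kappa}{n}(2p)^{1/a}.$$

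A VC bound across tasks shows that $\hat h$ has small $p$ on average. Since $\varphi$ is concave, this bounds the error of $\hat h$.

For the lower bounds in Theorems 1 and 2, a task puts most of its mass on an anchor and mass $\eta$ on each of at most $a$ other points. We randomize which points are present. A sample then carries no information about the correct representation unless $a$ rare events all occur. For linear heads, the next lemma supplies the points.

**Lemma 3.** *Under A III, $a=D$. Moreover, there are labeled points $q_i=(z_i,y_i)$, $0\le i\le D$, a unit vector $\nu$, and $\delta_0\in(0,1]$ with the following property. For every $\|b\|\le\delta_0$, the configuration obtained by moving $z_1$ to $z_1+b$*

*(i) is realizable if and only if $\langle\nu,b\rangle>0$;*

*(ii) is realizable after any one of the points with index $1,\dots,D$ is removed.*

This construction loses constants that grow quickly with $k$, so Theorem 3 uses a different one. There the rare points lie very close to a random flat of dimension $k-1$, and their labels depend only on their displacements from it. Any $k$ points lie on such a flat, so the displacements stay hidden until $k+1$ rare points are seen.

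## 4. Conclusion and Future Work

We determined how the number of tasks in realizable metalearning depends on the number of examples per task. The exponent is the anchored Helly number of the heads, which equals $(c-1)(k+1)$ in the linear model.

Some gaps remain in the linear model. The bounds of Corollary 2 differ by logarithms, by a factor $k$, and by the constant in the base of the power. For $c>2$, we did not optimize the constant in the lower bound or settle the single value $n=D$. The corresponding trade-offs for agnostic and improper metalearning are natural next questions.

## Appendix A. Proofs of the Lemmas

Besides Helly's theorem, we use two standard results.

**Fact 1** (Blumer et al., 1989). Let a family of sets have growth function $G$, and let $m\ge8/u$. The probability that $m$ independent points all miss some member of mass greater than $u$ is at most $2G(2m)2^{-mu/2}$. In particular, for VC dimension $v$, a sample size depending only on $v$, $u$ and $\delta$ makes this probability at most $\delta$.

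**Fact 2** (Matoušek, 2002, Theorem 6.2.1). A family of $s$ real polynomials of degree at most $\Delta$ in $r\le s$ variables has at most $(50\Delta s/r)^r$ sign patterns in $\{-,0,+\}^s$.

For linear heads, a finite set is realizable if and only if some $\theta$ fits it *strictly*. This means that $W_y(z)>W_j(z)$ for each of its points $(z,y)$ and each $j\ne y$. Indeed, subtracting $tj$ from $W_j$ for a small $t>0$ resolves every tie in favor of the smallest label.

### A.1 Proof of Lemma 1

**Linear heads.** Let $K(S)$ be the polyhedron of those $\theta$ with $W_y(z)-W_j(z)\ge1$ for all $(z,y)\in S$ and $j\ne y$. It is nonempty exactly when $S$ is realizable. In that case let $\theta(S)$ be its point of least norm.

In a sample $S$ of $m+1$ points, call index $i$ *essential* if $S\setminus i$ is realizable and $\theta(S\setminus i)\notin K(\{i\})$. At most $D+1$ indices are essential:

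- If $S$ is non-realizable, Helly's theorem gives a non-realizable subset of at most $D+1$ points. This subset contains every essential index.
- If $S$ is realizable, apply Helly's theorem to the sets $K(\{i\})$ and the open ball of radius $\|\theta(S)\|$ about the origin. It gives a subset $S'$ of at most $D$ points with $\theta(S')=\theta(S)$. This subset contains every essential index.

By exchangeability, the last index is essential with probability at most $(D+1)/(m+1)$. If the first $m$ points are realizable, their least-norm head misclassifies the last point with probability at least $\varepsilon$, and the last index is then essential. So the first $m$ points are realizable with probability at most $(D+1)/(\varepsilon(m+1))$.

**General heads.** For a finite set $U$, let $\alpha(U)$ be the infimum of $P(E_f)$ over heads that fit $U$, with $\alpha(U)=\infty$ if there is none. This quantity is at least $\varepsilon$ and cannot decrease as $U$ grows.

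*Claim.* If $\alpha=\alpha(U)<\infty$, then adding $w$ fresh batches of $\lceil C_{v,w}/\alpha\rceil$ points raises its value to at least $2\alpha$ with probability at least $1/2$.

To prove this, choose $f_0$ that fits $U$ and has error below $2\alpha$. For $j=1,\dots,w$, draw batch $S_j$ and stop if $\alpha(U\cup S_j)\ge2\alpha$. Otherwise choose $f_j$ that fits $U\cup S_j$ and has error below $2\alpha$.

The set $T_j=\bigcup_{i<j}E_{f_i}$ is fixed before $S_j$ is drawn, and its mass lies in $[\alpha,2w\alpha]$. The expected number of points of $S_j$ in $T_j$ is thus at least $C_{v,w}$. Apply a Chernoff bound to this number, and Fact 1 to $P(\cdot\mid T_j)$. If $C_{v,w}$ is large enough, then with probability at least $1-1/(2w)$ every head $f$ that fits $S_j$ satisfies
$$P(E_f\cap T_j)\le\frac{P(T_j)}{4w^2}\le\frac{\alpha}{2w}.$$

Suppose this holds at every step and the procedure never stops. Let $O$ be the set of labeled points misclassified by at least two of $f_0,\dots,f_w$. Then $P(O)\le\alpha/2$, and $O$ is disjoint from $U$. Any $w$ points outside $O$ are fitted by one of these $w+1$ heads. By the definition of $w$, every finite set outside $O$ is realizable.

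By Fact 1, there is a finite set outside $O$ that meets every $E_f$ with $P(E_f\setminus O)>\alpha/4$. A head that fits this set and $U$ has error at most $3\alpha/4$. This contradicts the definition of $\alpha$ and proves the claim.

Now start from $U=\emptyset$ and repeat. While the current value lies in $[2^i\varepsilon,2^{i+1}\varepsilon)$, where $2^i\varepsilon\le1$, a round uses at most $w(C_{v,w}+1)/(2^i\varepsilon)$ points. It leaves that range with probability at least $1/2$. Summing over $i$, the expected number of points drawn before the sample is non-realizable is at most $4w(C_{v,w}+1)/\varepsilon$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Assume $\varepsilon=\operatorname{opt}(P)>0$, and let $m=\lceil\kappa/\varepsilon\rceil\le2\kappa/\varepsilon$. If $n\ge m$, then $p\ge1/2$ and the bound holds. So assume $n<m$ and draw $m$ points. They are non-realizable with probability at least $1/2$.

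Suppose $n\ge a+1$. If the sample is non-realizable, some $a$ of the last $m-1$ points are non-realizable together with the first point. Permuting the last $m-1$ points at random gives
$$p\ \ge\ \frac12\,\frac{\binom{n-1}{a}}{\binom{m-1}{a}}\ \ge\ \frac12\Big(\frac{n-1}{em}\Big)^a.$$
The only other case is $n=a=w$. There, permuting all $m$ points gives $p\ge\frac12\binom ma^{-1}\ge\frac12(n/(em))^a$.

In both cases $p\ge\frac12\big(n\varepsilon/(4e\kappa)\big)^a$, which gives the stated bound. ∎

### A.3 Proof of Lemma 3

**The bound $a\le D$.** Let $S\cup\{q\}$ be non-realizable, with $q=(z,y)$, and fix $j\ne y$. The equation $W_y(z)-W_j(z)=1$ defines an affine space of heads of dimension $D-1$. For each point of $S$, the heads in this space that strictly fit both that point and $q$ form a convex set. These sets have empty intersection, so by Helly's theorem at most $D$ of them already do. Every head that strictly fits $q$ can be rescaled into this space. Hence the corresponding points are non-realizable together with $q$.

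**A reference head.** Let $m=c-1$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R^k$. They are orthogonal if $m=2$, and equally spaced around a circle centered at the origin if $m\ge3$. Let $\theta^*$ have the scores $W^*_i(z)=\langle u_i,z\rangle-1$ for $1\le i\le m$. We choose $D$ points, at each of which exactly two scores of $\theta^*$ tie for the maximum.

If $c=2$, take $k+1$ points on $\{W_1^*=0\}$, any $k$ of which are affinely independent. For $k=1$ these are two copies of one point.

If $c\ge3$, take the following points for each $i\in\{1,\dots,m\}$, with indices read cyclically:

- One *rim point* $r_i=t_i(u_i+u_{i+1})$, where the numbers $t_i$ are large and distinct. Classes $i$ and $i+1$ tie there.
- $k$ *hub points* on $\{W_i^*=0\}$ close to $u_i$. Classes $i$ and $0$ tie there.

The line through $r_{i-1}$ and $r_i$ is not contained in $\{W_i^*=0\}$. So, for a generic choice, the $k$ hub points of class $i$ are affinely independent, and so are any $k-1$ of them together with $r_{i-1}$ and $r_i$.

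**A linear relation involving all the points.** Each chosen point defines a linear form in $\theta$, namely the difference of its two tied scores. All $D$ forms vanish at $\theta^*$. We show that any $D-1$ of them vanish only on multiples of $\theta^*$.

This is immediate for $c=2$. For $c\ge3$, the $k$ hub points of class $i$ force $W_i=\alpha_iW_i^*$ for some $\alpha_i$. If classes $i$ and $i+1$ both have this form, the rim point $r_i$ forces $\alpha_i=\alpha_{i+1}$.

- If a rim point is omitted, the remaining rim points still connect classes $1,\dots,m$. So all the $\alpha_i$ are equal.
- If a hub point of class $i$ is omitted, the other classes share one factor $\alpha$. Then $W_i-\alpha W_i^*$ vanishes at $r_{i-1}$, at $r_i$, and at $k-1$ hub points. So it is zero.

The forms therefore satisfy a linear relation in which every coefficient is nonzero. Call the points $z_1,\dots,z_D$. Give each $z_i$ one of its two tied labels $y_i$, and let $\ell_i(\theta)$ be the score of $y_i$ minus the score of the other label at $z_i$. Choose the labels so that the relation reads $\sum_i\lambda_i\ell_i=0$ with all $\lambda_i>0$. Finally, let $q_0$ be the origin with label $0$. The head $\theta^*$ fits $q_0$ strictly.

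**Property (ii).** After one point is removed, the remaining $D-1$ forms are independent, so some $\theta'$ makes them all positive. For small $t>0$, the head $\theta^*+t\theta'$ strictly fits the remaining points and $q_0$. Strict inequalities persist when $z_1$ moves by at most a small $\delta_0$.

**Property (i).** Let $\ell_1^b$ be the form at the moved point. Then $\ell_1^b(\theta^*)$ is a positive multiple of $\langle\nu,b\rangle$, where $\nu$ is the normalized gradient in $z$ of the difference of the two tied scores.

If $\langle\nu,b\rangle>0$ and $b$ is small, then $\theta^*$ fits the moved point strictly. Perturbing $\theta^*$ as above fits the other points too.

For the converse, let $\ell_0(\theta)=-W_1(0)$. This form is positive whenever $\theta$ fits $q_0$ strictly, and $\ell_0(\theta^*)=1$. Thus $\ell_0,\ell_2,\dots,\ell_D$ is a basis of the linear forms, and
$$\ell_1^b=\ell_1^b(\theta^*)\,\ell_0-\sum_{i\ge2}\mu_i(b)\,\ell_i,$$
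where the $\mu_i$ are continuous and $\mu_i(0)=\lambda_i/\lambda_1>0$. If $b$ is small and $\langle\nu,b\rangle\le0$, these $D+1$ forms cannot all be positive. This proves (i).

Taking $b=0$ in (i) and (ii) shows that $a\ge D$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Upper bounds

Let $p(h)$ be the probability that $h$ maps $n$ examples from a fresh task to a non-realizable set. Apply Lemma 2 to the image of each task under $\hat h$. Since $\varphi$ is concave, Jensen's inequality gives
$$\mathbb E\,\mathcal E(\hat h,Q)\le\varphi\big(\mathbb E\,p(\hat h)\big).\tag{1}$$

If $|\mathcal H|\le M$, a union bound gives $\Pr(p(\hat h)>u)\le Me^{-Nu}$. Hence $\mathbb E\,p(\hat h)\le(1+\log M)/N$, and (1) gives the upper bound of Theorem 1.

In the linear model, a data set is realizable under $B$ exactly when a system $L\theta>0$ is solvable. The matrix $L$ has $n(c-1)$ rows and $D$ columns, and its entries are affine in $B$. By Gordan's theorem, the system is unsolvable exactly when some minimal dependent set of rows has a relation with positive coefficients. By Cramer's rule, the signs of the minors of $L$ determine whether this happens.

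There are at most $(cn)^D$ minors, each of degree at most $D$ in the $dk$ entries of $B$. By Fact 2, as $B$ varies, $2N$ data sets show at most $\big(100DN(cn)^D\big)^{dk}$ patterns of realizability. Apply Fact 1 with whole data sets as points, and integrate the tail. This gives $\mathbb E\,p(\hat h)\le C\Lambda/N$. Now (1), with $a=D$ and $\kappa=2(D+1)$, gives the upper bound of Theorem 2.

### B.2 Hiding one bit

A *template* is a list of labeled inputs $\xi_0,\xi_1^0,\xi_1^1,\xi_2,\dots,\xi_a$. Let $I=\{2,\dots,a\}$ and $0<\eta\le1/(a+1)$. For $A\subseteq I$ and $s\in\{0,1\}$, the task $P_{A,s}$ puts mass $\eta$ on $\xi_1^s$ and on each $\xi_i$ with $i\in A$. The remaining mass goes to $\xi_0$.

To *encode a bit* $\sigma$, draw $A$ uniformly, set
$$s=\sigma+|I\setminus A|\pmod2,\tag{2}$$
and output $P_{A,s}$. In particular, $s=\sigma$ whenever $A=I$.

**Lemma 4.** *The laws of $n$ examples from a task encoding $0$ and from a task encoding $1$ are within total variation distance $(n\eta)^a$. They coincide if $n<a$.*

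*Proof.* Let each example choose slot $i\in\{1,\dots,a\}$ with probability $\eta$, and slot $0$ otherwise. Slot $1$ produces $\xi_1^s$, a slot $i\in A$ produces $\xi_i$, and all other slots produce $\xi_0$. Condition on the slots.

If slot $1$ is unused, the sample depends only on $A$, which is uniform. If a slot $i\ge2$ is unused, the sample depends only on $(A\setminus\{i\},s)$, which is uniform for either value of $\sigma$. So the laws can differ only when all of the slots $1,\dots,a$ are used. This has probability at most $(n\eta)^a$, and is impossible if $n<a$. ∎

The next lemma combines many bits by Assouad's method (see Yu, 1997).

**Lemma 5.** *Fix $J\ge1$ and $\gamma>0$. Suppose that for each $\eta\le1/(a+1)$ there are distributions on tasks $Q_{j,0},Q_{j,1}$, $1\le j\le J$, such that:*

1. *For each $\sigma\in\{0,1\}^J$, one representation realizes all the $Q_{j,\sigma_j}$ and a fixed task $P_\circ$.*
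2. *The laws of $n$ examples under $Q_{j,0}$ and $Q_{j,1}$ satisfy the conclusion of Lemma 4.*
3. *$\mathcal E(h,Q_{j,0})+\mathcal E(h,Q_{j,1})\ge\gamma\eta$ for all $h\in\mathcal H$ and all $j$.*

*Then $R(N,n)\ge\gamma\,\psi_a(J/N)/C_a$. If $n<a$, then $R(N,n)\ge\gamma/C_a$.*

*Proof.* Let $\beta\in(0,1]$ and draw $\sigma$ uniformly. With probability $\beta$, a task comes from $Q_{j,\sigma_j}$ for a uniform $j$. Otherwise it is $P_\circ$. Flipping $\sigma_j$ changes the law of the training data by at most
$$\tau=\frac{N\beta}{J}\min\{1,(n\eta)^a\}$$
in total variation. For each $j$, pair the two values of $\sigma_j$ and apply condition 3 on the common part of the two laws. This shows that the Bayes risk is at least $\beta\gamma\eta(1-\tau)/2$.

Both of the choices
$$(\beta,\eta)=\Big(1,\ \min\Big\{\frac1{a+1},\frac1n\Big(\frac J{2N}\Big)^{1/a}\Big\}\Big),\qquad(\beta,\eta)=\Big(\min\Big\{1,\frac J{2N}\Big\},\ \frac1{a+1}\Big)$$
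give $\tau\le1/2$. The better of the two proves the first claim. If $n<a$, the laws coincide, and we take $\beta=1$ and $\eta=1/(a+1)$. ∎

### B.3 Lower bounds in Theorem 1

**Part (i).** By the minimality of $a$, there is a non-realizable set of points $q_i=(z_i,y_i)$, $0\le i\le a$, that becomes realizable when any $q_i$ with $i\ge1$ is removed. Since $a+1\ge w>c$, two of these points share a label. After renumbering $q_1,\dots,q_a$, we have $y_1=y_r$ for some $r\ne1$.

Let $J=\lfloor\log_2M\rfloor$ and $\mathcal X=\{1,\dots,J\}\times\mathcal Z\times\mathcal Z$. Let $\mathcal H$ consist of the maps
$$h_\sigma(j,z^0,z^1)=z^{\sigma_j},\qquad\sigma\in\{0,1\}^J.$$
For each $j$, take the template
$$\xi_i=((j,z_i,z_i),y_i)\quad(i\ne1),\qquad\xi_1^0=((j,z_r,z_1),y_1),\qquad\xi_1^1=((j,z_1,z_r),y_1).$$
Let $Q_{j,0}$ and $Q_{j,1}$ encode $0$ and $1$ with this template. Let $P_\circ$ be the point mass at $\xi_0$ for $j=1$.

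If $s=\sigma_j$, the image of $P_{A,s}$ under $h_\sigma$ omits $q_1$ and is realizable. If $s\ne\sigma_j$, the image is realizable when $A\ne I$, and has error at least $\eta$ when $A=I$. By (2), the conditions of Lemma 5 hold with $\gamma=2^{1-a}$. This proves (i).

**Part (ii).** Take a minimal non-realizable set $q_1,\dots,q_m$ with $m>\max\{n,c\}$. Number it so that $y_1=y_r$ for some $r\ne1$. Use the construction above with $J=1$, $I=\{2,\dots,m\}$ and no anchor. Now let $P_{A,s}$ be uniform on $\{\xi_1^s\}\cup\{\xi_i:i\in A\}$. Draw $A$ with probability proportional to $(|A|+1)^n$, and define $s$ by (2).

The probability of a sequence of $n$ examples is then proportional to the number of sets $A$ whose task contains it in its support. If the sequence contains neither $\xi_1^0$ nor $\xi_1^1$, this number does not depend on $\sigma$. Otherwise the sequence omits some $\xi_i$ with $i\in I$, because $n<m$. Toggling $i$ in $A$ then matches the sets counted for $\sigma=0$ with those counted for $\sigma=1$.

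So the data have the same law for both values of $\sigma$. As before, $h_\sigma$ realizes the distribution encoding $\sigma$, while $h_{1-\sigma}$ has error at least $\Pr(A=I)/m$ on it. Every learner therefore has worst-case expected error at least $\Pr(A=I)/(2m)$, for all $N$. ∎

### B.4 Lower bounds in Theorem 2

Let $J=d-k$. *Block* $j$ is the subspace of $\mathbb R^d$ spanned by coordinates $1,\dots,k$ and $k+j$. We write its points as $(z,t)\in\mathbb R^k\times\mathbb R$.

Take the configuration of Lemma 3 and put $\delta=\delta_0/(4\sqrt k)$. Let $B_\sigma$ be the linear map that acts on block $j$ by
$$B_\sigma(z,t)=z+(-1)^{\sigma_j}\,t\,\delta\nu.$$

In each block we use the following two templates. A point with index $i$ has label $y_i$.

| | $\xi_i$ for $i\ne1$ | $\xi_1^0$ | $\xi_1^1$ |
|---|---|---|---|
| First template | $(z_i,0)$ | $(z_1,1)$ | $(z_1+\delta\nu,0)$ |
| Second template | $(-z_i,0)$ | $(-z_1-\delta\nu,0)$ | $(-z_1,1)$ |

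We also use $k$ *guard tasks*. In guard task $i$, the input is uniform on $\{(z,t)\in[-1,1]^{k+1}:|z^{(i)}|>\delta\}$ and the label is $\mathbf 1\{z^{(i)}>0\}$.

The distribution $Q_{j,\sigma_j}$ picks one of these $k+2$ components uniformly. If it picks a template, it encodes $\sigma_j$ with it. Let $P_\circ$ be any point mass. We check the conditions of Lemma 5.

**Conditions 1 and 2.** The reflection $z\mapsto-z$ preserves realizability. Under $B_\sigma$, template tasks with $A\ne I$ are realizable by Lemma 3(ii). Those with $A=I$ have $s=\sigma_j$ and are realizable by Lemma 3(i). Guard tasks are realizable because $B_\sigma$ preserves the sign of $z^{(i)}$ on their support. Condition 2 follows from Lemma 4 and the convexity of total variation.

**Condition 3.** Any $B\in\mathcal H$ annihilates some nonzero vector $x^*=(z^*,t^*)$ of block $j$. There are two cases.

*Case $\|z^*\|\le\delta_0|t^*|$.* On the block, $B$ factors linearly through $(z,t)\mapsto z+tb$, where $b=-z^*/t^*$. A set that is non-realizable under this map is therefore non-realizable under $B$.

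If $\langle\nu,b\rangle\le0$, the first template with $A=I$ and $s=0$ is non-realizable, by Lemma 3(i). Otherwise the second template with $A=I$ and $s=1$ is non-realizable. So the two errors in condition 3 sum to at least $2^{1-D}\eta/(k+2)$.

*Case $\|z^*\|>\delta_0|t^*|$.* Let $i$ index a coordinate of $z^*$ of largest absolute value. Rescale $x^*$ so that this coordinate equals $4\delta$. All coordinates of $x^*$ then lie in $[-1,1]$.

Consider the points $x=(z,t)$ with $z^{(i)}\in(-3\delta,-\delta)$ such that $x$ and $x+x^*$ both lie in the cube. They have volume at least $2\delta$. Guard task $i$ labels $x$ and $x+x^*$ differently, while $B$ maps them to the same point. Every head thus has error at least $\delta2^{-k}$ on this task.

Condition 3 therefore holds with $\gamma=\min\{2^{1-D},\delta2^{-k}\}/(k+2)$, which depends only on $c$ and $k$. Lemma 5 completes the proof of Theorem 2. ∎

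## Appendix C. Proof of Theorem 3

### C.1 A prior on distributions of tasks

Use the $J=d-k$ blocks of Section B.4. Draw independent standard Gaussian vectors $v_1,\dots,v_J\in\mathbb R^{k+1}$. Almost surely, there is a linear map $B^*$ that is the identity on the first $k$ coordinates and has kernel $\mathbb Rv_j$ on block $j$, for every $j$.

Fix $\beta,\rho\in(0,1]$ and $\eta>0$. With probability $1-\beta$, a task is a fixed point mass. Otherwise it is generated as follows.

1. Choose a uniform block $j$ and a standard Gaussian matrix $A=(a_0,A_1)\in\mathbb R^{(k+1)\times k}$, whose first column is $a_0$.
2. Let $\Pi$ be the two-dimensional plane orthogonal to the columns of $A_1$. Let $\omega\in\Pi$ be a unit vector orthogonal to $v_j$, with a uniformly random sign.
3. With probability $\rho$, an input is *rare* and equals $a_0+A_1g+\eta\zeta$, where $g\in\mathbb R^{k-1}$ and $\zeta\in\mathbb R^{k+1}$ are fresh standard Gaussian vectors. Otherwise the input is $0$.
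4. The label of $x$ is $\mathbf 1\{\langle\omega,x-a_0\rangle>0\}$.

Since $\omega\perp v_j$, the map $B^*$ realizes this distribution. The label of a rare input is $\mathbf 1\{\langle\omega,\zeta\rangle>0\}$.

Below, $o(1)$ refers to $\eta\to0$ with all other parameters fixed. A subscript $\Pi$ denotes orthogonal projection onto $\Pi$, and $\angle$ denotes the angle between two lines.

### C.2 Control of the error of a representation

Let $B\in\mathcal H$ annihilate the unit vector $\hat v$ of block $j$, and write $v=v_j$. On this block, every head composed with $B$ is a function of $\langle u,x\rangle$ for some $u\perp\hat v$. On rare inputs, it is therefore a function of the inner product of $(g,\zeta)$ with $\tilde u=(A_1^\top u,\eta u)$.

For a standard Gaussian vector, predicting the sign of one linear form from another has Bayes error $\vartheta/\pi$, where $\vartheta$ is the angle between their lines. So the error on rare inputs is at least $\pi^{-1}\sin\angle(\tilde u,(0,\omega))$. If $\tilde u=0$, it is $1/2$.

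Write $\hat v=A_1b+\hat v_\Pi$. Then $\tilde u$ is orthogonal to $(\eta b,\hat v_\Pi)$, and so
$$\sin\angle(\tilde u,(0,\omega))\ \ge\ \frac{|\langle\omega,\hat v_\Pi\rangle|}{\sqrt{\eta^2\|b\|^2+\|\hat v_\Pi\|^2}}\ =\ \sin\angle(v_\Pi,\hat v_\Pi)\cdot\frac{\|\hat v_\Pi\|}{\sqrt{\eta^2\|b\|^2+\|\hat v_\Pi\|^2}}.$$
The last fraction tends to $1$ almost surely. By rotation invariance, its law does not depend on $\hat v$. Hence the average error of $B$ on the tasks of block $j$ is at least
$$\frac\rho\pi\,\mathbb E_\Pi\sin\angle(v_\Pi,\hat v_\Pi)-o(1),\tag{3}$$
uniformly in $B$ and $v$, where $\Pi$ is a uniformly random plane.

### C.3 Control of tasks with few rare inputs

Call a training task *informative* if it has more than $k$ rare inputs. Consider a task with $r\le k$ rare inputs. Condition on $v$, on which inputs are rare, on their vectors $(g_i,\zeta_i)$, and on the sign of $\omega$ relative to the cross product of $v$ and the columns of $A_1$.

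The vectors $\tilde g_i=(1,g_i)\in\mathbb R^k$ are almost surely linearly independent. So there is a matrix $\Delta$, not depending on $A$, with $\Delta\tilde g_i=\zeta_i$ for all $i\le r$. The rare inputs then equal $A'\tilde g_i$, where $A'=A+\eta\Delta$.

As $\eta\to0$, the law of $A'$ converges in total variation to that of $A$. The labels are functions of $A=A'-\eta\Delta$ that are locally constant almost everywhere. By dominated convergence, the sample converges in total variation, jointly with $v$, to the following ideal sample. Its rare inputs are $A\tilde g_i$, with labels $\mathbf 1\{\langle\omega,\zeta_i\rangle>0\}$. Its zero inputs have the label $\mathbf 1\{\langle\omega,a_0\rangle<0\}$.

In the ideal sample, the rare labels are fair coins independent of $(A,\omega,g_1,\dots,g_r)$. The common label of the zero inputs is a fair coin independent of $A$, because of the random sign. So the law of the ideal sample does not depend on $v$.

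Replace the sample of every non-informative task by an ideal one. This changes the Bayes risk by $o(1)$.

### C.4 Control of informative tasks

For each informative task, reveal its block $j$, its matrix $A$, and the projection of $v_j$ onto its plane. Its sample can be simulated from this information.

Fix $j$, and let $V$ be the span of the revealed planes in block $j$. The subspace $V$ is independent of $v=v_j$. Given all the information available to the learner, the component of $v$ in $V^\perp$ is standard Gaussian.

Let $v'$ be a copy of $v$ in which this component is resampled, and let $\hat v$ be a unit kernel vector of the learner's output in block $j$. The sine of the angle between lines satisfies the triangle inequality. So, for a fresh uniform plane $\Pi$,
$$\mathbb E\sin\angle(v_\Pi,\hat v_\Pi)\ \ge\ \tfrac12\,\mathbb E\sin\angle(v_\Pi,v'_\Pi).\tag{4}$$

Suppose that
$$\frac{N\beta}{J}\,\Pr\big(\mathrm{Bin}(n,\rho)>k\big)\ \le\ \frac{k+1}4.\tag{5}$$
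Each informative task adds at most two dimensions to $V$, so $\mathbb E\dim V\le(k+1)/2$.

Given $V$ and $\Pi$, the vectors $v_\Pi$ and $v'_\Pi$ are jointly Gaussian, and each is standard on $\Pi$. Their cross-covariance is the compression to $\Pi$ of the orthogonal projector onto $V$. Its eigenvalues $\gamma_1,\gamma_2$ lie in $[0,1]$, and
$$\mathbb E(\gamma_1+\gamma_2)=\frac{2\,\mathbb E\dim V}{k+1}\le1.$$
Computing in an eigenbasis gives
$$\mathbb E\det(v_\Pi,v'_\Pi)^2=\mathbb E(2-2\gamma_1\gamma_2)\ge2-\mathbb E(\gamma_1+\gamma_2)\ge1.$$

The squared determinant equals $\|v_\Pi\|^2\|v'_\Pi\|^2\sin^2\angle(v_\Pi,v'_\Pi)$. Also $\mathbb E\|v_\Pi\|^8=\mathbb E\|v'_\Pi\|^8=384$. The Cauchy–Schwarz inequality and $\sin^4\le\sin$ now give
$$\mathbb E\sin\angle(v_\Pi,v'_\Pi)\ge\frac1{384}.\tag{6}$$

### C.5 Combination of bounds

Combine (3), (4) and (6), average over the blocks, and let $\eta\to0$. Whenever (5) holds, we obtain
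$$R(N,n)\ge\frac{\beta\rho}{768\pi}.$$
Put $x=(k+1)J/(4N)$. Since $\Pr(\mathrm{Bin}(n,\rho)>k)\le\big(en\rho/(k+1)\big)^{k+1}$, condition (5) holds for both of the choices
$$(\beta,\rho)=\Big(1,\ \min\Big\{1,\frac{k+1}{en}\,x^{1/(k+1)}\Big\}\Big),\qquad(\beta,\rho)=\big(\min\{1,x\},\ 1\big).$$
The better of the two gives Theorem 3. ∎
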